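# Does Online Learning Need Quadratic Time? Approximate Gaussian Process Updates with Subquadratic Worst-Case Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) model with $N$ samples normally takes order $N^2$ operations to update or to report its variance. In a control loop this time is a delay, which can cancel the benefit of learning online. We show that the quadratic cost is avoidable once a relative error $\varepsilon$ is accepted. For squared exponential, Matérn and all other Gaussian scale mixture kernels, we give a randomized learner that needs $\tilde O(N^{\omega-1})$ operations for every update and $\tilde O(N)$ for every prediction of mean and variance. Here $\omega$ is a matrix multiplication exponent, for example $2.372$. The hidden factors are polynomial in the state dimension, the word length of the states and $1/\varepsilon$, and polylogarithmic in the remaining parameters, including the noise level. With high probability, the variance is within a factor $1+\varepsilon$ of the exact one and the mean obeys the usual deterministic error bound, even for data generated in closed loop. Samples can be deleted oldest first, or by any strategy if deletions may be postponed. We derive a tracking guarantee for event-triggered learning with this delay. The method also gives recursive least squares predictions with update exponent $\omega-1$, and any smaller exponent would yield a dense linear solver with exponent below $\omega$. All running times are asymptotic operation counts in exact arithmetic.

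**Keywords:** Gaussian process regression, computational delay, event-triggered learning, recursive least squares, randomized algorithms

## 1. Introduction

Controllers for plants with unknown dynamics often rely on a model learned during operation. Gaussian process (GP) regression is a common choice, because its posterior variance bounds the model error. The variance also indicates when a new sample is needed, which is the basis of event-triggered learning (Umlauft and Hirche, 2020).

This information is expensive. With $N$ stored samples, a fixed model returns its mean in $O(N)$ operations, whereas the variance and the model update take $O(N^2)$. Dai et al. (2023) showed that the resulting delay enters the tracking error bound, so that online learning can have a worse guarantee than offline training. Later work retains the quadratic cost (Dai et al., 2026). It is the cost of recursive least squares (Plackett, 1950). This raises the question whether it belongs to online learning itself or only to the usual algorithm.

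Existing accelerations leave this question open. Sparse models remain quadratic in the number of retained points (Csató and Opper, 2002; Calandriello et al., 2019; Stanton et al., 2021), and an event trigger has already discarded the redundant samples. Local models are fast, but their guarantees concern a different predictor (Lederer et al., 2021). Near-linear factorizations have costs exponential in the dimension (Schäfer et al., 2021). For least squares with $D$ features, Jiang et al. (2023) handle adaptive insertions in total time $\tilde O(\text{input size}+D^5)$. Their saving comes from discarding rows, so it is amortized and requires streams much longer than $D$. Matrix inverses can be updated with exponent $\omega-1$ when information about future updates is supplied in advance (Sankowski and Mucha, 2010; van den Brand et al., 2019). In a feedback loop, however, future samples depend on the learner's own outputs, and the longest computation determines the delay bound.

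We give a learner with **worst-case update time $\tilde O(N^{\omega-1})$ and prediction time $\tilde O(N)$**, whose variance is within a factor $1+\varepsilon$ of the exact GP variance with high probability. It requires a Gaussian scale mixture kernel, states of finite word length, and advance notice of which samples may be deleted. The data are otherwise arbitrary, and the cost is polynomial in the dimension. Thus $N$ online updates cost, up to the hidden factors, as much as one batch Cholesky factorization. The update exponent is $1.81$ with Strassen's algorithm and $1.372$ with that of Alman et al. (2025). A recent preprint (OpenAI, 2026) would allow any exponent above $1.25$. To our knowledge, no subquadratic worst-case bound with this accuracy has been published for general high-dimensional data, even for linear regression.

The main observation is that a model needed for only $h$ more updates can replace its covariance by an ensemble of $\tilde O(h)$ random vectors. Such an ensemble is accurate for *every* possible continuation of the data. We nest these models over all time scales and compute each from a larger one by matrix products.

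Several ingredients are known. Ensemble updates come from data assimilation (Evensen, 1994; Bishop et al., 2001), and sketched variances from Spielman and Srivastava (2011). Recursion over time intervals with shrinking summaries is an offline technique (Eppstein, 1994). Storjohann and Yang (2015) use a related hierarchy for online inversion over finite fields, and Peng and Rubinstein (2023) exploit known deletion orders. Background rebuilding follows Overmars and van Leeuwen (1981). Our reduction from kernels to features adapts the recursive tensor sketching of Ahle et al. (2020).

Section 2 states the setting. Section 3 presents the learner and its guarantees, and Section 4 applies it to event-triggered control. Section 5 concludes. All proofs are in the appendix.

## 2. Problem Setting

We use the control loop of Dai et al. (2023). The plant is

$$\dot q_1=q_2,\quad\dots,\quad \dot q_m=f(x)+u,$$

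with $q_i\in\mathbb R^n$, state $x=(q_1,\dots,q_m)\in\mathbb R^d$, $d=mn$, and unknown $f$. A reference $x_{\rm ref}$ has the same integrator structure and satisfies $\|\dot x_{\rm ref}\|\le F$. The control law

$$u=\dot q_{{\rm ref},m}-\hat f(t)+\sum_{i=1}^m\Lambda_i(q_i-q_{{\rm ref},i})$$

gives the error $e=x-x_{\rm ref}$ the dynamics

$$\dot e=Ae+B\big(f(x)-\hat f(t)\big). \tag{1}$$

Here $B=[0\ \ I_n]^T$, and the gains make the block companion matrix $A$ Hurwitz. The compensation $\hat f$ is computed in cycles of length at most $\bar\Delta$. Cycle $j$ starts at time $t_j$, and its result is applied on $[t_{j+1},t_{j+2})$.

The learner supports two operations. An *update* deletes at most one stored sample and then inserts at most one new sample. A *query* returns a mean and a variance at a given input. We write $S_\iota$ for the samples stored after update $\iota$, with $S_\iota=\emptyset$ for $\iota\le0$. Guarantees cover the first $T$ updates and any number of queries.

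**Assumption 1.** The GP has noise parameter $\sigma_o>0$ and kernel

$$k(x,x')=\int_{[0,\infty)} e^{-\theta\|x-x'\|^2}\,\nu(d\theta)$$

for a known probability measure $\nu$.

This class contains the squared exponential, rational quadratic and Matérn kernels of every smoothness. Signal variances and separate length scales are absorbed by rescaling.

**Assumption 2.** All inputs lie in $\mathbb X=(2^{-b}\mathbb Z)^d\cap[-2^b,2^b]^d$ for some $b\in\mathbb N$. Inputs, targets and deletions may depend arbitrarily on the past, including all random numbers the learner has drawn so far.

The first part says that states are rounded to fixed-point numbers. The second is needed because the learner's outputs move the plant and thereby select its future data.

**Assumption 3.** The deletion strategy has *notice* $H$. That is, after update $s$ and for any $s\le r\le s+H$, it can list in time $O(H)$ a set $\mathcal D(s,r)\subseteq S_s$ of at most $r-s$ samples, such that the sets $S(s,r)=S_s\setminus\mathcal D(s,r)$ satisfy

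$$S(s,r)\subseteq S(s',r')\qquad\text{whenever } s\le s'\le r'\le r. \tag{2}$$

Since $S(\iota,\iota)=S_\iota$, the samples in $S(s,r)$ are certain to survive until update $r$. Deleting the oldest sample has notice $H$ for every $H$. Section 4.2 treats other strategies.

We count operations on real numbers. Square roots, exponentials, rounding, and drawing a random bit or Gaussian number have unit cost. Preprocessing that does not depend on the data is done before the plant starts. We fix $\omega\in(2,3]$ such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. Block recursion gives the same bound for Cholesky factorization and triangular inversion (Bunch and Hopcroft, 1974). Our goal is to reduce the worst-case cost of a cycle, and hence $\bar\Delta$, while keeping GP error bounds.

## 3. Gaussian Process Predictions with Subquadratic Delay

### 3.1 Gaussian Process Regression and Certified Predictions

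We consider scalar targets until Section 4 and put $\lambda=\sigma_o^2$. For samples $(x^{(i)},y^{(i)})_{i\in S}$, let $K$ be the kernel matrix, $y$ the target vector and $k_x=(k(x^{(i)},x))_{i\in S}$. The GP posterior has mean and variance

$$\mu(x)=k_x^T(K+\lambda I)^{-1}y,\qquad \sigma^2(x)=k(x,x)-k_x^T(K+\lambda I)^{-1}k_x .$$

For fixed inputs, a linear predictor $a^Ty$ of $f(x)$ has prior mean squared error

$$\mathcal E(a)=k(x,x)-2a^Tk_x+a^T(K+\lambda I)a .$$

The posterior mean minimizes $\mathcal E$, and the minimum is $\sigma^2(x)$. As in the theory of kriging efficiency (Stein, 1999), we ask for an approximate minimizer.

**Definition 1.** A pair $(\tilde\mu(x),\tilde\sigma^2(x))$ is *$\varepsilon$-certified* if there are weights $a\in\mathbb R^S$ with

$$\tilde\mu(x)=a^Ty,\qquad \mathcal E(a)\le\tilde\sigma^2(x)\le(1+\varepsilon)\sigma^2(x).$$

**Lemma 2.** *An $\varepsilon$-certified pair satisfies $\sigma^2(x)\le\tilde\sigma^2(x)\le(1+\varepsilon)\sigma^2(x)$ and*

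$$|\tilde\mu(x)-\mu(x)|\le\sqrt{\varepsilon\,y^T(K+\lambda I)^{-1}y}\;\sigma(x).$$

*Moreover, every $f$ in the reproducing kernel Hilbert space (RKHS) of $k$ satisfies*

$$|f(x)-\tilde\mu(x)|\le\Big(\|f\|_k^2+\sigma_o^{-2}\sum_{i\in S}\big(y^{(i)}-f(x^{(i)})\big)^2\Big)^{1/2}\tilde\sigma(x). \tag{3}$$

Inequality (3) is the usual deterministic GP error bound, and it holds however the samples were selected.

In our algorithms the weights $a$ are determined by the inputs, deletions and random numbers. If these are independent of $f$ and the noise, the Bayesian interpretation survives as well. Conditionally on them, $f(x)-\tilde\mu(x)$ is then centered Gaussian under the GP model, with variance $\mathcal E(a)\le\tilde\sigma^2(x)$. For closed-loop data we claim only RKHS error bounds.

### 3.2 Model Updates with Finitely Many Features

First let $k(x,x')=\phi(x)^T\phi(x')$ with $\phi(x)\in\mathbb R^D$. Write $\Phi_S$ for the matrix with rows $\phi(x^{(i)})^T$, $i\in S$. The exact posterior of the feature coefficients has covariance and mean

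$$C_S=(I+\Phi_S^T\Phi_S/\lambda)^{-1},\qquad c_S=C_S\Phi_S^Ty_S/\lambda .$$

A *model* of width $p$ is a pair $(c,Z)$ with $c\in\mathbb R^D$ and $Z\in\mathbb R^{D\times p}$. It answers a query with

$$\tilde\mu(x)=\phi(x)^Tc,\qquad \tilde\sigma^2(x)=\|Z^T\phi(x)\|^2 .$$

The model is *exact* if $c=c_S$ and $ZZ^T=C_S$. We use two operations on models.

*Conditioning* on a batch $\mathcal B$ computes $G=\Phi_{\mathcal B}Z$ and the Cholesky factorization $R^TR=I+G^TG/\lambda$, and returns

$$Z'=ZR^{-1},\qquad c'=c+Z'Z'^T\Phi_{\mathcal B}^T(y_{\mathcal B}-\Phi_{\mathcal B}c)/\lambda. \tag{4}$$

*Thinning* to width $p'$ draws a fresh standard Gaussian matrix $\Omega\in\mathbb R^{p\times p'}$ and returns

$$Z'=\frac{Z\Omega}{(1-\varepsilon_0)\sqrt{p'}},\qquad c'=c. \tag{5}$$

Suppose that there are at most $2^w$ possible inputs, and let $\delta$ be the admissible failure probability. Set $L=\lfloor\log_2(H/3)\rfloor$, $\varepsilon_0=\varepsilon/(16L)$, $p_L=D$, and for $\ell<L$

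$$p_\ell=\min\Big\{D,\ \Big\lceil48\cdot2^\ell\varepsilon_0^{-2}\Big(w+\log\frac{2(T+1)L}{\delta}\Big)\Big\rceil\Big\}. \tag{6}$$

A *block* of level $\ell\in\{0,\dots,L\}$ is a set of update indices $Q=\{j2^\ell,\dots,(j+1)2^\ell-1\}$ with $j\ge0$. For $\ell<L$, its *parent* is the block of level $\ell+1$ containing it. Put

$$s_Q=(j-2)2^\ell,\qquad r_Q=(j+1)2^\ell-1,\qquad S_Q=S(s_Q,r_Q).$$

The samples in $S_Q$ are known well before $Q$ begins and remain stored throughout $Q$. The learner computes one model $M_Q$ per block, as follows.

1. At level $L$, $M_Q$ is the exact model of $S_Q$, with width $D$.
2. At level $\ell<L$, take the model of the parent $Q'$, condition it on $S_Q\setminus S_{Q'}$, and thin it to width $p_\ell$. Thinning is skipped if $p_\ell=D$.
3. Spread the computation of $M_Q$ evenly over the updates $s_Q+1,\dots,s_Q+2^\ell$. The first two blocks of each level have $S_Q=\emptyset$ and are precomputed.
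4. At the end of update $\iota$, condition $M_{\{\iota\}}$ on $S_\iota\setminus S_{\{\iota\}}$. The result answers all queries until the next update.

**Theorem 3.** *Let $k(x,x')=\phi(x)^T\phi(x')$ with $D$ features and $\sigma_o>0$. Let the inputs come from any fixed set of at most $2^w$ elements, $w\ge1$, which the learner need not know. Updates may depend on the past as in Assumption 2, and deletions satisfy Assumption 3 with $6\le H\le D$. For $\varepsilon,\delta\in(0,1)$ put*

$$P=\varepsilon^{-2}(\log H)^2\big(w+\log(TH/\delta)\big).$$

*Apart from one evaluation of $\phi$, every query takes $O(PD)$ operations and every update takes*

$$O\big(D^\omega/H+P^{\omega-1}DH^{\omega-2}\big)$$

*operations. With probability at least $1-\delta$, after each of the first $T$ updates the answers at all inputs are $\varepsilon$-certified.*

For growing data sets and sliding windows we can take $H=D$, and the update time is $O((PD)^{\omega-1})$. It does not depend on the noise level or on any condition number. For arbitrary real regressors and queries fixed in advance, $w$ is the logarithm of their number. A remark in Appendix B covers arbitrary real regressors chosen adaptively from rounded outputs.

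The vector $c$ is accurate on the possible inputs, but it need not be a good least squares solution. This distinguishes our task from the one for which Jiang et al. (2023) prove conditional quadratic lower bounds.

### 3.3 Model Updates with Gaussian Scale Mixture Kernels

To apply Theorem 3 to a full GP, we need about $N$ features that work for all data sets of size $N$ at once.

**Lemma 4.** *Let $k$ and $\mathbb X$ be as in Assumptions 1 and 2, and let $N\in\mathbb N$ and $\varepsilon,\eta,\delta\in(0,1)$. There are a kernel $\hat k$ with $|\hat k-k|\le\eta$ on $\mathbb X\times\mathbb X$ and a random map $\phi:\mathbb X\to\mathbb R^D$, $D\ge N$, with the following properties. With probability at least $1-\delta$, the Gram matrices $\hat K$ of $\hat k$ and $K_\phi$ of $\phi$ satisfy*

$$(1-\varepsilon)\hat K\preceq K_\phi\preceq(1+\varepsilon)\hat K$$

*on every $N$-tuple of points in $\mathbb X$. Both $D$ and the worst-case time to evaluate $\phi$ are at most $N$ times a fixed polynomial in $d$, $b$, $1/\varepsilon$ and $\log(N/(\eta\delta))$.*

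The additive error $\eta$ enters only through its logarithm, which lets us treat very small noise. From now on, $\tilde O$ hides a fixed polynomial in $d$, $b$, $1/\varepsilon$, $\log(\bar NT/\delta)$ and $\log(2+1/\sigma_o)$, where $\bar N$ is the data budget. Our main result is the following.

**Theorem 5.** *Let Assumptions 1–3 hold with $H=\bar N\ge6$, and let at most $2\bar N$ samples be stored at any time. For all $\varepsilon,\delta\in(0,1)$ there is a randomized learner for which every update takes $\tilde O(\bar N^{\omega-1})$ operations and every query takes $\tilde O(\bar N)$ operations. With probability at least $1-\delta$, after each of the first $T$ updates its answers at all $x\in\mathbb X$ are $\varepsilon$-certified with respect to the exact GP on the stored samples.*

The theorem needs neither well-spread samples nor a small effective dimension. Its variance error is relative, so it remains meaningful where the posterior variance is tiny.

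When many samples are redundant, the information gain bound of Abbasi-Yadkori et al. (2011) is sharper than (3). The learner retains this bound too.

**Proposition 6.** *In Theorem 5, suppose that each deletion, if any, removes the oldest sample. Let $y^{(i)}=f(x^{(i)})+\xi^{(i)}$ with $f$ in the RKHS. Assume that $\xi^{(i)}$ is $\sigma_o$-sub-Gaussian conditionally on the past, the feature map, $x^{(i)}$ and the decision to insert it. With probability at least $1-2\delta$, after each of the first $T$ updates and for all $x\in\mathbb X$,*

$$|f(x)-\tilde\mu(x)|\le\Big(\|f\|_k+(1+\varepsilon\log_2\bar N)\sqrt{\log\det(I+K/\lambda)+2\log(T/\delta)}\Big)\tilde\sigma(x).$$

Dividing $\varepsilon$ by $\log_2\bar N$ turns the extra factor into $1+\varepsilon$ and leaves the $\tilde O$ bounds unchanged.

## 4. Event-Triggered Online Learning with Subquadratic Delay

We now place the learner in the control loop, treat general deletion strategies, and compare the resulting delay with that of offline training.

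### 4.1 Event-Triggered Model Updates

We run one learner per component of $f$. The learners share inputs and random numbers, and therefore report the same variance.

Cycle $j$ reads $x(t_j)$ and a measurement $y_j=f(x(t_j))+\xi_j$. It rounds the state to the nearest point $\hat x_j\in\mathbb X$ and queries there. If

$$\tilde\sigma(\hat x_j)>\upsilon, \tag{7}$$

it performs an update that inserts $(\hat x_j,y_j)$ and queries again. The result of the cycle is the last mean returned. Cycle $0$ is completed before the plant starts, so $t_0=t_1=0$.

**Theorem 7.** *Under the assumptions of Theorem 5, let one operation take time $c_{\rm op}$. Every cycle then lasts at most*

$$\bar\Delta=c_{\rm op}\,\tilde O(\bar N^{\omega-1}).$$

*Suppose also that $f$ is $L_f$-Lipschitz, that its components have RKHS norm at most $\Gamma$, that $\|\xi_j\|_\infty\le\bar\xi$ for all inserted samples, and that $\upsilon\ge\sqrt{1+\varepsilon}\,\sigma_o$. Put*

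$$\chi=\int_0^\infty\|e^{At}B\|\,dt,\qquad \tau=\sqrt d\,2^{-b},\qquad \beta^2=\Gamma^2+2\bar N(\bar\xi+L_f\tau)^2/\sigma_o^2,$$

$$\bar e=2\chi\big(\sqrt n\,\beta\upsilon+L_f\tau+2L_fF\bar\Delta\big).$$

*Assume $e(0)=0$, $4L_f\bar\Delta(1+\chi\|A\|)\le1$ and $\sup_t\|x_{\rm ref}(t)\|_\infty+\bar e<2^b$. With probability at least $1-\delta$, we have $\|e(t)\|\le\bar e$ as long as at most $T$ updates have been triggered.*

As in Dai et al. (2023), the bound is the sum of a model error and a delay term. What is new is the size of $\bar\Delta$. Gaussian noise of variance $\sigma_o^2$ is covered by $\bar\xi=\sigma_o\sqrt{2\log(2nT/\delta)}$, with additional failure probability $\delta$.

The growth of $\beta$ with the number of samples also occurs in information gain bounds for the exact GP. Indeed, a sample selected by (7) has $\sigma^2>\sigma_o^2$, so the chain rule gives $\log\det(I+K/\lambda)\ge|S|\log2$.

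### 4.2 Guarantees with Data Deletion

A deletion strategy keeps the number of samples, and hence the delay, bounded. Common strategies satisfy Assumption 3 directly, and all others do so after a modification.

**Corollary 8.** *Consider a strategy that keeps at most $\bar N\ge6$ samples by deleting at most one per update.*

1. *If it always deletes the sample of lowest score, with scores fixed at insertion and ties broken by age, then it meets the deletion and storage requirements of Theorems 5 and 7.*
2. *Any other such strategy meets them if each deletion is carried out $\bar N$ updates after it is requested. The certified variance is then at most $1+\varepsilon$ times the exact variance for the samples that the strategy intended to keep.*

The first case includes deleting the oldest sample, or the sample that was least informative when it arrived. In the second case, at most $\bar N$ extra samples are stored, and they can only reduce the variance.

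### 4.3 Comparison with Offline Training

The costs for $N$ samples are as follows, with kernel evaluations counted as single operations in the first two rows.

| Model | Mean | Variance and trigger | Update |
|---|---|---|---|
| Offline GP | $O(N)$ | not used | none |
| Online GP with Cholesky updates | $O(N)$ | $O(N^2)$ | $O(N^2)$ |
| Theorem 5 | $\tilde O(N)$ | $\tilde O(N)$ | $\tilde O(N^{\omega-1})$ |

A cycle without an update has the same exponent as offline prediction. For a cycle with an update, the ratio of online to offline delay falls from order $N$ to $\tilde O(N^{\omega-2})$. For general feature models, the remaining gap is tied to a basic problem of linear algebra.

**Proposition 9.** *Suppose that, for every $\sigma_o>0$ and arbitrary feature vectors in $\mathbb R^D$, a learner can perform $D$ insertions and then answer $D$ queries with $1$-certified predictions in $O(D^{\gamma+1})$ operations, including preprocessing. Then any invertible $D\times D$ linear system can be solved to any prescribed relative accuracy in $O(D^{\gamma+1})$ operations, with the same success probability, given a positive lower bound on its smallest singular value.*

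A cost of $D^\gamma$ per operation with $\gamma<\omega-1$ would therefore give a dense solver with exponent below $\omega$. We know of no general dense solver that is faster than matrix multiplication. This reduction concerns Theorem 3. It is not a lower bound for a particular kernel in Theorem 5.

## 5. Conclusions

Online GP learning does not require a quadratic delay if a factor $1+\varepsilon$ in the variance is acceptable. For Gaussian scale mixture kernels, states of finite word length and deletions with notice, nested ensembles achieve worst-case update exponent $\omega-1$ and prediction exponent $1$. With high probability, RKHS error bounds and an event-triggered tracking guarantee remain valid in closed loop.

The hidden factors are large. We have not analyzed rounding errors or run simulations, and we do not claim a speedup at the data sizes of present control experiments. We also leave open whether exponent $\omega-1$ is attainable when arbitrary deletions must take effect immediately.

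## Appendix A. Proof of Lemma 2

With $a^*=(K+\lambda I)^{-1}k_x$, completing the square gives

$$\mathcal E(a)=\sigma^2(x)+(a-a^*)^T(K+\lambda I)(a-a^*).$$

Hence $\tilde\sigma^2(x)\ge\sigma^2(x)$, and the last term is at most $\varepsilon\sigma^2(x)$. The Cauchy–Schwarz inequality applied to $(a-a^*)^Ty$ gives the second claim.

For (3), let $g=k(\cdot,x)-\sum_ia_ik(\cdot,x^{(i)})$ and $\xi^{(i)}=y^{(i)}-f(x^{(i)})$. Then

$$\mathcal E(a)=\|g\|_k^2+\lambda\|a\|^2,\qquad f(x)-\tilde\mu(x)=\langle f,g\rangle_k-a^T\xi. \tag{8}$$

Applying Cauchy–Schwarz to the pairs $(f,-\xi/\sigma_o)$ and $(g,\sigma_oa)$ proves (3). ∎

## Appendix B. Proof of Theorem 3

We repeatedly use the ridge regression identity

$$\min_h\ \big\{\|z-G^Th\|^2+\lambda\|h\|^2\big\}=z^T(I+G^TG/\lambda)^{-1}z. \tag{9}$$

The minimizer is $h=\lambda^{-1}G(I+G^TG/\lambda)^{-1}z$, and it satisfies $\lambda h=G(z-G^Th)$.

For $v\in\mathbb R^D$ define $\mathcal E_S(v,a)=\|v-\Phi_S^Ta\|^2+\lambda\|a\|^2$. By (9), its minimum over $a$ is $v^TC_Sv$. For $v=\phi(x)$ it equals $\mathcal E(a)$.

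Every model built from a sample set $S$ has $c=Wy_S$, where the matrix $W$ is determined by the inputs, deletions and random numbers. The algorithm never forms $W$. For $\kappa\ge1$, call the model *$\kappa$-valid for $S$ on a subspace $\mathcal U$* if

$$\mathcal E_S(v,W^Tv)\le\|Z^Tv\|^2\le\kappa\,v^TC_Sv\qquad\text{for all }v\in\mathcal U. \tag{10}$$

By (9), the exact model is $1$-valid on $\mathbb R^D$.

**Step 1: conditioning preserves validity.** Let the model be $\kappa$-valid for $S$ on $\mathcal U$. Let $\mathcal B$ be disjoint from $S$, and let $\mathcal U$ contain the feature vectors of $\mathcal B$. For $v\in\mathcal U$, identity (9) with $G=\Phi_{\mathcal B}Z$ and $z=Z^Tv$ gives

$$\|Z'^Tv\|^2=\min_h\ \big\{\|Z^T(v-\Phi_{\mathcal B}^Th)\|^2+\lambda\|h\|^2\big\}. \tag{11}$$

The minimizer is $h=\Phi_{\mathcal B}Z'Z'^Tv/\lambda$. Put $\bar v=v-\Phi_{\mathcal B}^Th\in\mathcal U$. By (4) and the optimality condition,

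$$v^Tc'=\bar v^Tc+h^Ty_{\mathcal B},\qquad \lambda h=\Phi_{\mathcal B}ZZ^T\bar v. \tag{12}$$

Thus the new weights are $(W^T\bar v,h)$, and

$$\mathcal E_{S\cup\mathcal B}\big(v,(W^T\bar v,h)\big)=\mathcal E_S(\bar v,W^T\bar v)+\lambda\|h\|^2\le\|Z^T\bar v\|^2+\lambda\|h\|^2=\|Z'^Tv\|^2 .$$

Every vector $v-\Phi_{\mathcal B}^Th$ in (11) lies in $\mathcal U$, so (10) also gives

$$\|Z'^Tv\|^2\le\kappa\min_{a,h}\mathcal E_{S\cup\mathcal B}\big(v,(a,h)\big)=\kappa\,v^TC_{S\cup\mathcal B}v .$$

The conditioned model is therefore $\kappa$-valid for $S\cup\mathcal B$ on $\mathcal U$.

**Step 2: thinning works for every continuation.** Put $\kappa_0=((1+\varepsilon_0)/(1-\varepsilon_0))^2$. Say that thinning *succeeds* on $\mathcal U$ if

$$\|Z^Tv\|^2\le\|Z'^Tv\|^2\le\kappa_0\|Z^Tv\|^2\qquad\text{for all }v\in\mathcal U. \tag{13}$$

It then turns a $\kappa$-valid model on $\mathcal U$ into a $\kappa\kappa_0$-valid one.

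Let $N_\ell=6\cdot2^\ell$ and suppose $p_\ell<D$. Fix $Z$ and a subspace $\mathcal U$ of dimension at most $N_\ell$. If the columns of $V$ form an orthonormal basis of $Z^T\mathcal U$, then $\Omega^TV$ is standard Gaussian with $p_\ell$ rows and at most $N_\ell$ columns. All its singular values lie within $\sqrt{N_\ell}+t$ of $\sqrt{p_\ell}$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By (6), $\sqrt{N_\ell}\le\varepsilon_0\sqrt{p_\ell}/2$. Taking $t=\varepsilon_0\sqrt{p_\ell}/2$, we find that (13) fails with probability at most $2e^{-\varepsilon_0^2p_\ell/8}$.

At most $2^{wN_\ell}$ subspaces are spanned by an $N_\ell$-tuple of feature vectors, with repetitions allowed. By (6), thinning fails on at least one of them with probability at most

$$2^{wN_\ell}\cdot2e^{-\varepsilon_0^2p_\ell/8}\le\frac{\delta}{(T+1)L}.$$

The matrix being thinned is determined before $\Omega$ is drawn, so this bound holds conditionally on the past. At most $(T+1)L$ blocks below level $L$ meet $\{0,\dots,T\}$. With probability at least $1-\delta$, each of their thinnings therefore succeeds on all these subspaces. We work on this event. It covers every choice of later inputs, including choices that depend on $\Omega$.

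**Step 3: induction over the levels.** Let $s\le\iota\le r\le s+H$. By (2), $S(s,r)\subseteq S_\iota$. A sample in $S_\iota\setminus S(s,r)$ belongs to $\mathcal D(s,r)$ or was inserted after update $s$. Hence

$$|S_\iota\setminus S(s,r)|\le2(r-s). \tag{14}$$

Fix $\iota\le T$ and an input $x$. For a block $Q\ni\iota$ of level $\ell$, define

$$\mathcal U_Q=\operatorname{span}\big(\{\phi(x)\}\cup\{\phi(x^{(i)}):i\in S_\iota\setminus S_Q\}\big).$$

Since $r_Q-s_Q<3\cdot2^\ell\le H$, (14) shows that at most $N_\ell$ feature vectors span $\mathcal U_Q$.

We claim that $M_Q$ is $\kappa_0^{L-\ell}$-valid for $S_Q$ on $\mathcal U_Q$. This holds at level $L$. For a block $Q$ with parent $Q'$ we have $s_{Q'}\le s_Q\le r_Q\le r_{Q'}$, so $S_{Q'}\subseteq S_Q\subseteq S_\iota$. Consequently $\mathcal U_{Q'}$ contains both $\mathcal U_Q$ and the feature vectors of $S_Q\setminus S_{Q'}$. Step 1 on $\mathcal U_{Q'}$, followed by Step 2 on $\mathcal U_Q$, proves the claim.

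One more application of Step 1 shows that the final model is $\kappa_0^L$-valid for $S_\iota$ on a subspace containing $\phi(x)$. Since $\kappa_0^L\le e^{6L\varepsilon_0}=e^{3\varepsilon/8}\le1+\varepsilon$, the answer is $\varepsilon$-certified.

**Step 4: worst-case time.** The parent of block $j$ at level $\ell$ is precomputed or finished by update $(\lfloor j/2\rfloor-1)2^{\ell+1}\le s_Q$. It is therefore available when work on $M_Q$ starts. Likewise, $M_{\{\iota\}}$ is ready before update $\iota$. Each level has one active computation at a time.

The lists $\mathcal D(s_Q,r_Q)$ are recorded at update $s_Q$, which costs $O(HL)$ per update. The batches are obtained from these lists and the record of recent updates by sorting $O(2^\ell)$ indices. Both costs are dominated by the bounds below.

At level $\ell<L$, (14) bounds the batch size by $12\cdot2^\ell$. Put $p=\max\{p_{\ell+1},12\cdot2^\ell\}$, so that $p=O(2^\ell P)$ and $p=O(D)$. The matrix products in (4) and (5) split into $O(D/p)$ products of size at most $p\times p$. Including the factorization and the mean update, the work is $O(Dp^{\omega-1})$. It is spread over $2^\ell$ updates, so these levels together cost

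$$\sum_{\ell<L}O\big(P^{\omega-1}D\,2^{\ell(\omega-2)}\big)=O\big(P^{\omega-1}DH^{\omega-2}\big)$$

per update.

The sample sets of consecutive level-$L$ blocks differ in at most $8\cdot2^L=O(D)$ samples. We update $\Phi_S^T\Phi_S$ and $\Phi_S^Ty_S$ by these differences, factor $C_S^{-1}=R^TR$, and set $Z=R^{-1}$ and $c=c_S$. This takes $O(D^\omega)$ operations, spread over $2^L>H/6$ updates.

The final conditioning involves at most four samples and width $O(P)$, so it costs $O(P^{\omega-1}D)$. A query costs $O(PD)$. ∎

**Remark.** Finitely many inputs can be traded for finitely many outputs. Suppose that regressors are arbitrary real vectors, that each round has one update and one query, and that whoever chooses them receives only $w$ bits per round. Fix that party's own randomness. Given everything up to round $s_Q$, the subspace $\mathcal U_Q$ is determined by $\iota$ and fewer than $3\cdot2^\ell$ messages. It has at most $2^\ell2^{3\cdot2^\ell w}\le2^{wN_\ell}$ possible values. The same union bound then certifies all computed answers, before rounding.

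## Appendix C. Proofs for Section 3.3

### Proof of Lemma 4

**Step 1: finitely many length scales.** A squared distance $z$ between points of $\mathbb X$ is zero or lies in $[4^{-b},d\,4^{b+1}]$. Put

$$\theta_-=\frac{\eta}{4d\,4^{b+1}},\qquad \theta_+=4^b\log(4/\eta).$$

Moving the mass of $\nu$ outside $[\theta_-,\theta_+]$ to the nearer endpoint changes $k$ by at most $\eta/4$ on $\mathbb X\times\mathbb X$.

Split this interval into $O(b+\log(2d/\eta))$ pieces, each contained in an interval $[\rho,2\rho]$. On such a piece,

$$e^{-\theta z}=e^{-2\rho z}\sum_{i\ge0}\frac{((2\rho-\theta)z)^i}{i!}.$$

Since $0\le2\rho-\theta\le\rho$, the terms with $i>p$ have a sum in $[0,2^{-p}]$ for every $z\ge0$. Take $p=\lceil\log_2(4/\eta)\rceil$. By Carathéodory's theorem, the measure on the piece can be replaced by at most $p+1$ nonnegative atoms in its closure with the same moments of orders $0,\dots,p$. Doing so on all pieces changes the kernel by at most $\eta/4$.

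We obtain a convex combination $\sum_{j=1}^J\nu_je^{-\theta_j\|x-x'\|^2}$ within $\eta/2$ of $k$, where $J=O(p(b+\log(2d/\eta)))$ and $\theta_j\le\theta_+$. It does not depend on the data.

**Step 2: sparse features in one dimension.** Let $\varrho^2=\log(12d/\eta)$. For $z\in\mathbb R$ and $i\in\mathbb Z$ define

$$\bar g_i(z)=\Big(\frac{2}{\varrho\sqrt\pi}\Big)^{1/2}e^{-2(z-i/\varrho)^2}.$$

Completing the square and using Poisson summation gives

$$\bar g(z)^T\bar g(z')=e^{-(z-z')^2}\Big(1+2\sum_{l\ge1}e^{-\pi^2l^2\varrho^2/4}\cos\big(\pi l\varrho(z+z')\big)\Big),$$

which is within $e^{-\varrho^2}$ of $e^{-(z-z')^2}$. In particular, $\|\bar g(z)\|^2\le2$.

Let $g(z)$ keep only the entries with $|z-i/\varrho|\le\varrho$. There are at most $2\varrho^2+1$ of them. The removed entries have squared norm at most

$$\frac{4}{\varrho\sqrt\pi}\sum_{l\ge0}e^{-4\varrho^2-8l}\le3e^{-4\varrho^2}.$$

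Hence $|g(z)^Tg(z')-e^{-(z-z')^2}|\le e^{-\varrho^2}+2\sqrt6\,e^{-2\varrho^2}\le3e^{-\varrho^2}$. Define

$$\hat k(x,x')=\sum_{j=1}^J\nu_j\prod_{l=1}^d g(\sqrt{\theta_j}\,x_l)^Tg(\sqrt{\theta_j}\,x_l').$$

Each product has error at most $(1+3e^{-\varrho^2})^d-1\le\eta/2$, so $|\hat k-k|\le\eta$. Only indices with $|i|\le\varrho(\varrho+2^b\sqrt{\theta_+})$ occur. We therefore regard $g$ as a vector in $\mathbb R^M$, where $M$ is a power of two with $\log M=O(b+\log(2d/\eta))$.

**Step 3: compressing the products.** A matrix has the restricted isometry property $\mathrm{RIP}(s,\zeta)$ if it preserves the squared norm of every $s$-sparse vector up to a factor $1\pm\zeta$. We use two published results, in which $c_0,c_1>0$ are absolute constants.

- (Brugiapaglia et al., 2021, Theorem 2.3, for the Walsh system.) Sample $D_0$ rows independently and uniformly from a $\pm1$ Walsh–Hadamard matrix of order $M'$, and divide by $\sqrt{D_0}$. If $D_0\ge c_0\zeta^{-2}s\log^2(s/\zeta^2)\log(eM')$, the result has $\mathrm{RIP}(s,\zeta)$ with probability at least $1-2e^{-c_1\zeta^2D_0/s}$.
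- (Krahmer and Ward, 2011, Theorem 3.1.) Let $E$ be a finite set of vectors, $\zeta<1/4$ and $s\ge40\log(4|E|/\delta_1)$. Multiply the columns of an $\mathrm{RIP}(s,\zeta)$ matrix by independent random signs. With probability at least $1-\delta_1$, the result preserves all squared norms on $E$ up to a factor $1\pm4\zeta$.

Put $w=d(2b+2)$, so that $|\mathbb X|\le2^w$, and set

$$\zeta=\frac{\varepsilon}{32d},\qquad \delta_1=\frac{\delta}{2Jd},\qquad s=\Big\lceil40\log\frac{4(9\cdot2^w)^N}{\delta_1}\Big\rceil .$$

Choose the smallest power of two $D_0\ge s$ for which the first result applies with $M'=MD_0$ and failure probability at most $\delta_1$. The condition involves $M'$ only logarithmically, so $D_0$ is at most $N$ times a polynomial of the kind stated in the lemma.

Let $\Psi_{jl}\in\mathbb R^{D_0\times MD_0}$, for $j\le J$ and $l\le d$, be independent matrices of this type with random column signs. Let $\psi_{j0}(x)$ be the first unit vector of $\mathbb R^{D_0}$, and define

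$$\psi_{jl}(x)=\Psi_{jl}\big(g(\sqrt{\theta_j}\,x_l)\otimes\psi_{j,l-1}(x)\big),\qquad \phi(x)=\big(\sqrt{\nu_j}\,\psi_{jd}(x)\big)_{j\le J}.$$

Thus $D=JD_0$.

Condition on the matrices that define $\psi_{j,l-1}$. For each of the at most $2^{wN}$ tuples of inputs, the corresponding arguments of $\Psi_{jl}$ span a subspace of dimension at most $N$. Its unit sphere has a $1/4$-net with at most $9^N$ points. Let $E$ be the union of these nets.

A quadratic form is bounded on a unit sphere by twice its largest absolute value on a $1/4$-net. Except with probability $2\delta_1$, the matrix $\Psi_{jl}$ therefore preserves squared norms on all these subspaces up to a factor $1\pm8\zeta$. With probability at least $1-\delta$, this holds for all $j$ and $l$.

Fix a tuple and an index $j$. Let $K_l$ and $G_l$ be the Gram matrices of $\psi_{jl}(x)$ and $g(\sqrt{\theta_j}x_l)$ on the tuple. With $\circ$ denoting the entrywise product, we have shown that

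$$(1-8\zeta)\,G_l\circ K_{l-1}\preceq K_l\preceq(1+8\zeta)\,G_l\circ K_{l-1}.$$

By the Schur product theorem, entrywise multiplication by $G_l$ preserves the semidefinite order. As $K_0$ is the all-ones matrix, $K_d$ lies between $(1-8\zeta)^d$ and $(1+8\zeta)^d$ times $G_1\circ\dots\circ G_d$. Both factors belong to $[1-\varepsilon,1+\varepsilon]$. Summing with the weights $\nu_j$ proves the claimed inequality.

**Step 4: evaluation time.** The argument of $\Psi_{jl}$ has at most $2\varrho^2+1$ nonzero blocks of length $D_0$. The Walsh–Hadamard matrix of order $MD_0$ is the Kronecker product of those of orders $M$ and $D_0$. We apply the signs and a fast transform of order $D_0$ to each nonzero block. Each output entry is then a signed sum of one entry per block, and each sign is computable in $O(\log M)$ operations. The total time is $O(Jd\varrho^2D_0\log(MD_0))$.

The random signs of a block are drawn when first needed and stored in a binary tree of depth $\log_2M$. This is equivalent to drawing them all in advance and fits within the same time bound. ∎

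### Proof of Theorem 5

Let $N=2\bar N+1$, $\varepsilon'=\varepsilon/10$ and $\eta=\varepsilon'/(9(1+N/\lambda))$. Take $\phi$ from Lemma 4 with parameters $N,\varepsilon',\eta,\delta/2$. Run the algorithm of Theorem 3 on these features with parameters $\varepsilon'$, $\delta/2$, $w=d(2b+2)$ and $H=\bar N$. Since $\bar N\le D=\tilde O(\bar N)$, the time bounds follow. Both constructions succeed with probability at least $1-\delta$.

Fix a set $S$ of at most $2\bar N$ samples, an input $x$ and weights $a$. If $\|a\|_1\le1/2$, then (8) and $k(x,x)=1$ give $\mathcal E(a)\ge(1-\|a\|_1)^2\ge1/4$. Otherwise, $(1+\|a\|_1)^2\le9N\|a\|^2\le9N\mathcal E(a)/\lambda$. In both cases,

$$\eta(1+\|a\|_1)^2\le\varepsilon'\mathcal E(a).$$

Replacing $k$ by $\hat k$ changes $\mathcal E(a)$ by at most the left-hand side. By Lemma 4, the corresponding functional $\mathcal E_\phi$ of the feature model therefore satisfies

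$$(1-\varepsilon')^2\mathcal E(a)\le\mathcal E_\phi(a)\le(1+\varepsilon')^2\mathcal E(a)\qquad\text{for all }a. \tag{15}$$

We return the mean of the feature algorithm and its variance divided by $(1-\varepsilon')^2$. For its weights $a$, Theorem 3 and (15) give

$$\mathcal E(a)\le\tilde\sigma^2(x)\le\frac{(1+\varepsilon')^3}{(1-\varepsilon')^2}\,\sigma^2(x)\le(1+\varepsilon)\sigma^2(x).\qquad ∎$$

### Proof of Proposition 6

We work on the success event of Theorem 5. By (8), $|f(x)-\tilde\mu(x)|\le\|f\|_k\tilde\sigma(x)+|a^T\xi|$. The number $a^T\xi$ is the mean that the algorithm would return for the targets $\xi$, with the same inputs and random numbers. We may therefore set $y=\xi$ for the rest of the proof.

Take $\mathcal D(s,r)$ to be the $r-s$ oldest samples, or all samples if fewer are stored. Every set $S_Q$ and $S_\iota$ is then a run of consecutive insertions.

Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable regressors and conditionally $\sigma_o$-sub-Gaussian noise. In our notation, it states that with probability at least $1-\delta'$, all initial segments $S$ of the sequence satisfy

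$$c_S^TC_S^{-1}c_S\le\log\det C_S^{-1}+2\log(1/\delta').$$

Apply it from each of the at most $T$ starting indices, with $\delta'=\delta/T$.

Fix $\iota$ and $x$. The chain rule writes $\log\det(I+K/\lambda)$ as a sum of terms $\log(1+\sigma_i^2/\lambda)$, where $\sigma_i^2$ are successive posterior variances. By (15) and concavity, $\log\det C_{S_\iota}^{-1}\le(1+\varepsilon')^2\log\det(I+K/\lambda)$. Hence every run $S\subseteq S_\iota$ satisfies $c_S^TC_S^{-1}c_S\le\beta_0^2$, where

$$\beta_0=(1+\varepsilon')\sqrt{\log\det(I+K/\lambda)+2\log(T/\delta)} .$$

Follow the chain of models in Step 3 of Appendix B. We track a constant $\alpha$ such that

$$|v^T(c-c_S)|\le\alpha\|Z^Tv\|$$

on the current subspace $\mathcal U$. At level $L$ we have $\alpha=0$, and by (13) thinning preserves the inequality.

Consider conditioning from $S$ to $S'=S\cup\mathcal B$. Put $z=\Phi_{\mathcal B}^T(y_{\mathcal B}-\Phi_{\mathcal B}c_{S'})/\lambda\in\mathcal U$. The normal equations give $c_{S'}-c_S=C_Sz$. Since $C_S^{-1}\preceq C_{S'}^{-1}$, the triangle inequality yields $(z^TC_Sz)^{1/2}\le2\beta_0$. By (12),

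$$v^T(c'-c_{S'})=\bar v^T(c-c_{S'})+h^T(y_{\mathcal B}-\Phi_{\mathcal B}c_{S'})=\bar v^T(c-c_S)+\bar v^T(ZZ^T-C_S)z .$$

Validity gives $0\preceq ZZ^T-C_S\preceq\varepsilon'C_S$ as quadratic forms on $\mathcal U$. The last term therefore has absolute value at most $2\varepsilon'\beta_0(\bar v^TC_S\bar v)^{1/2}$. By (10) and (11), $\bar v^TC_S\bar v\le\|Z^T\bar v\|^2\le\|Z'^Tv\|^2$. So each conditioning increases $\alpha$ by at most $2\varepsilon'\beta_0$.

There are $L+1\le\log_2\bar N$ conditionings. Also, $|\phi(x)^Tc_{S_\iota}|\le\beta_0\tilde\sigma(x)$ by Cauchy–Schwarz and (10). Thus

$$|a^T\xi|\le(1+2\varepsilon'\log_2\bar N)\,\beta_0\,\tilde\sigma(x).$$

Finally, $(1+\varepsilon')(1+2\varepsilon'\log_2\bar N)\le1+\varepsilon\log_2\bar N$. ∎

## Appendix D. Proofs for Section 4

### Proof of Theorem 7

A cycle contains at most two queries and one update for each of the $n\le d$ components. This gives the bound on $\bar\Delta$.

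Work on the success event of Theorem 5, and consider times before $x$ first reaches the boundary of $[-2^b,2^b]^d$. Rounding then moves a state by at most $\tau$. Every stored target differs from $f$ at its rounded input by at most $\bar\xi+L_f\tau$ in each component.

If cycle $j$ inserts a sample, placing weight one on it shows that $\sigma^2(\hat x_j)\le\sigma_o^2$. Hence every cycle ends with $\tilde\sigma(\hat x_j)\le\upsilon$, whether or not it triggers. By (3), its result is within $\sqrt n\,\beta\upsilon$ of $f(\hat x_j)$.

Let $\rho(t)=\sup_{s\le t}\|f(x(s))-\hat f(s)\|$, which is finite. By (1) and $e(0)=0$, for $s\le t$,

$$\|e(s)\|\le\chi\rho(t),\qquad \|\dot x(s)\|\le F+(1+\chi\|A\|)\rho(t).$$

The compensation in use was computed from a state at most $2\bar\Delta$ old. Therefore

$$\rho(t)\le\sqrt n\,\beta\upsilon+L_f\tau+2L_f\bar\Delta\big(F+(1+\chi\|A\|)\rho(t)\big).$$

The coefficient of $\rho(t)$ on the right is at most $1/2$, so $\|e(t)\|\le\chi\rho(t)\le\bar e$. By continuity and the condition on $x_{\rm ref}$, the state cannot reach the boundary of the cube. ∎

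### Proof of Corollary 8

In the first case, keep the samples in a balanced search tree ordered by score. Let $\mathcal D(s,r)$ be the $r-s$ lowest samples, or all samples if fewer are stored. A sample in $S(s,r)$ has at least $r-s$ samples below it, and each update removes at most one of them. For $s\le s'\le r'\le r$, the sample is therefore still stored after update $s'$, with at least $r-s'\ge r'-s'$ samples below it. This proves (2).

In the second case, all deletions up to update $s+\bar N$ are known at update $s$. Take $\mathcal D(s,r)=S_s\setminus S_r$. It has at most $r-s$ elements, and $S(s,r)=S_s\cap S_r$ satisfies (2). At most $\bar N$ deletions are pending, so at most $2\bar N$ samples are stored. They include the intended samples, and adding samples cannot increase the exact variance. ∎

### Proof of Proposition 9

Consider the system $G\vartheta=y$, and let $s_0>0$ be a lower bound on the smallest singular value of $G$. Use the linear kernel. Insert the rows of $G$ with targets $y$, query the $D$ unit vectors, and collect the means in $\tilde\vartheta$.

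The function $v\mapsto\vartheta^Tv$ has RKHS norm $\|\vartheta\|$ and fits the data exactly. Also, $C_S\preceq\sigma_o^2s_0^{-2}I$. By (3),

$$\|\tilde\vartheta-\vartheta\|\le\sqrt{2D}\,\frac{\sigma_o}{s_0}\,\|\vartheta\| .$$

Choosing $\sigma_o$ small enough gives the prescribed accuracy. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- C. Bishop, B. Etherton and S. Majumdar. Adaptive sampling with the ensemble transform Kalman filter. Part I. *Monthly Weather Review*, 2001.
- J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. *FOCS*, 2019.
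- S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 2021. arXiv:2005.06994.
- J. Bunch and J. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 1974.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko and L. Rosasco. Gaussian process optimization with adaptive sketching: Scalable and no regret. *COLT*, 2019.
- L. Csató and M. Opper. Sparse on-line Gaussian processes. *Neural Computation*, 2002.
- X. Dai, A. Lederer, Z. Yang and S. Hirche. Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning. *L4DC*, 2023. arXiv:2305.08169.
- X. Dai, Z. Yang, W. Ren and S. Hirche. Asynchronous cooperative online learning for multi-robot control under computational delays. arXiv:2608.29562, 2026.
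- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 1994.
- G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. *Journal of Geophysical Research*, 1994.
- S. Jiang, B. Peng and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023. arXiv:2201.00228.
- F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM Journal on Mathematical Analysis*, 2011. arXiv:1009.0744.
- A. Lederer, A. Ordóñez Conejo, K. Maier, W. Xiao, J. Umlauft and S. Hirche. Gaussian process-based real-time learning for safety critical applications. *ICML*, 2021.
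- OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
- M. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 1981.
- B. Peng and A. Rubinstein. Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window). *SOSA*, 2023.
- R. Plackett. Some theorems in least squares. *Biometrika*, 1950.
- P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. *Algorithmica*, 2010.
- F. Schäfer, M. Katzfuss and H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 2021.
- D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 2011.
- S. Stanton, W. Maddox, I. Delbridge and A. G. Wilson. Kernel interpolation for scalable online Gaussian processes. *AISTATS*, 2021.
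- M. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.
- A. Storjohann and S. Yang. A relaxed algorithm for online matrix inversion. *ISSAC*, 2015.
- J. Umlauft and S. Hirche. Feedback linearization based on Gaussian processes with event-triggered online learning. *IEEE Transactions on Automatic Control*, 2020.
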